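# The Limit of Momentum for Cubic Regularization: Complexity Θ(ε^{-17/12}) with Fixed Regularization and Lipschitz Third Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum speeds up cubic regularized (CR) Newton's method in experiments, yet its known nonconvex guarantee is the $O(\epsilon^{-3/2})$ bound of plain CR. We determine how much momentum can gain when the objective also has a Lipschitz third derivative and the regularization parameter stays above a fixed $M>0$. We construct a high-dimensional function on which every method that moves in the span of its exact cubic steps and gradients needs $\Omega(\epsilon^{-17/12})$ iterations to find an $\epsilon$-stationary point. This holds even with unlimited memory and coefficients chosen with full knowledge of the function. The bound is tight: if $M$ is at least twice the Lipschitz constant of the Hessian, a monotone scheme with two momentum directions finds an $\epsilon$-second-order stationary point in $O(\epsilon^{-17/12})$ iterations. For such $M$ and polynomially bounded coefficients, any finite number of further Lipschitz derivatives saves at most a logarithmic factor.

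## 1 INTRODUCTION

Consider minimizing a nonconvex function $f:\mathbb R^d\to\mathbb R$. The *cubic step* at $x$ with parameter $M$ is

$$s\in\operatorname*{argmin}_{u}\ \nabla f(x)^\top u+\tfrac12u^\top\nabla^2f(x)u+\tfrac M6\|u\|^3. \tag{1}$$

Repeating it gives the CR algorithm of Nesterov and Polyak (2006). We call $x$ *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$, and *$\epsilon$-second-order stationary* if also $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{M\epsilon}$.

Wang, Zhou, Liang and Lan (2018) proposed CR with momentum (CRm). It takes the cubic step $s_{k+1}$ at $x_k$, sets $y_{k+1}=x_k+s_{k+1}$, and lets $x_{k+1}$ be the better of

$$y_{k+1}\quad\text{and}\quad y_{k+1}+\beta_{k+1}(y_{k+1}-y_k),$$

where $0\le\beta_{k+1}\le\rho<1$. They observed a substantial speedup, but proved the same $O(\epsilon^{-3/2})$ bound as for CR.

If only the gradient and Hessian are Lipschitz, no algorithm has a better dimension-free exponent (Carmon et al., 2020). The test problems for CRm are much smoother, however. With a Lipschitz third derivative the oracle lower bound drops to $\Omega(\epsilon^{-4/3})$, which leaves room for momentum to improve the exponent. This paper determines how much of that room momentum can use.

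### 1.1 OUR CONTRIBUTIONS

Let $\Delta$ bound the initial function gap, and let $L_q$ be the Lipschitz constant of $\nabla^qf$.

- We prove the lower bound $\Omega(\Delta M^{1/4}L_3^{1/6}\epsilon^{-17/12})$ for all methods that combine gradients and exact cubic steps with parameters $M_k\ge M$. One function, whose dimension grows as $\epsilon\to0$, is hard for all of them.
- For $M\ge2L_2$, we give a monotone momentum scheme that matches this bound up to an absolute constant. CRm itself needs $\Omega(\epsilon^{-3/2})$ iterations even on quadratics.
- For $M\ge L_2$ and polynomially bounded coefficients, we prove the lower bound $\Omega(\epsilon^{-17/12}/\log(1/\epsilon))$ under any fixed finite order of smoothness.

To our knowledge, the best previous bounds for these methods under a Lipschitz third derivative were $O(\epsilon^{-3/2})$ and $\Omega(\epsilon^{-4/3})$.

### 1.2 RELATED WORKS

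**CR with momentum:** Nesterov (2008) accelerated CR for convex problems, and Doikov (2026) accelerated Newton's method there using momentum directly. For nonconvex problems, Gao and Ng (2022) combined momentum with adaptive regularization and obtained $O(\epsilon^{-3/2})$. Chayti et al. (2024) applied momentum to stochastic derivative estimates, which is a different use of the idea.

**Lower bounds:** Cartis et al. (2017) proved the sharpness of $\epsilon^{-3/2}$ for a class of Newton-type methods with Lipschitz Hessians. Carmon et al. (2020) proved the oracle bound $\epsilon^{-(p+1)/p}$ under Lipschitz $p$th derivatives, which $p$th-order methods attain (Birgin et al., 2017). The closest result to ours is the first-order lower bound $\Omega(\epsilon^{-5/3})$ of Zhou (2026), which improved on Carmon et al. (2021) and was extended to randomized methods by Zhang et al. (2026). We borrow Zhou's idea of replacing each link of a chain by a long quadratic block. We also borrow the product form of the links, and its monotonicity argument, from Carmon et al. (2020).

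**First-order momentum:** Carmon et al. (2017) obtained $O(\epsilon^{-5/3}\log(1/\epsilon))$ under Lipschitz third derivatives, using long steps in both senses along a line. Jin et al. (2018) took such steps along the momentum direction. Marumo and Takeda (2025) used undamped momentum with restarts, and Su et al. (2016) restarted when the speed stops growing. Our algorithm adapts these ideas to the cubic step.

## 2 MOMENTUM METHODS FOR CUBIC REGULARIZATION

**Definition 1.** A *momentum method* with parameter $M$ starts from $\mathcal X_0=\{x_0\}$. At iteration $k$ it chooses $x_k\in\mathcal X_k$ and $M_k\ge M$, computes a cubic step $s_{k+1}$ at $x_k$ with parameter $M_k$, and sets

$$\mathcal X_{k+1}=\mathcal X_k+\operatorname{span}\{s_{k+1},\nabla f(x_k)\}.$$

Its choices may be random and may depend on $f$ in any way. It is *$\Lambda$-bounded* if each $x_k-x_0$ is a combination of the earlier cubic steps and gradients whose coefficients have absolute sum at most $\Lambda$.

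The class contains CRm with any rule for $\beta_k$, exact subspace searches, Anderson-type extrapolation, and the method of Gao and Ng. It also contains Nesterov's accelerated CR, at two iterations per step.

Our upper bound is attained by the following member of the class.

> **Algorithm 1** (CR with undamped momentum)
>
> **Input:** $x_0$, $\epsilon$, $M\ge2L_2$, and $r=(\epsilon/L_3)^{1/3}$.
>
> To *restart at $z$*, set the current $x$ and $y$ to $z$, the current $P$ to $0$, and $\eta=\max\{\|\nabla f(z)\|,\epsilon\}^{3/2}/(2\sqrt M)$.
>
> Restart at $x_0$. For $k=0,1,\dots$:
>
> 1. **Cubic step:** Compute $s_{k+1}$ at $x_k$. Set $y_{k+1}=x_k+s_{k+1}$ and $d_{k+1}=y_{k+1}-y_k$.
> 2. **Momentum step:** Set $P_{k+1}=f(y_{k+1})-f(y_{k+1}+d_{k+1})$. Let $z$ be the best of the *long steps* $y_{k+1}\pm ru/\|u\|$, over nonzero $u\in\{d_{k+1},s_{k+1}\}$.
> 3. **Monotone step:** If $f(z)<f(y_{k+1})-\epsilon r$, restart at $z$. Otherwise, if $P_{k+1}<P_k+\eta$, restart at $y_{k+1}$. Otherwise set $x_{k+1}=y_{k+1}+d_{k+1}$.

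The algorithm uses $\beta=1$ for as long as the gain $P_k$ from momentum keeps growing. Each iteration costs one cubic step and at most six function values. No third derivative is evaluated.

## 3 COMPLEXITY ANALYSIS OF MOMENTUM METHODS

Norms of derivatives are operator norms of multilinear forms. All proofs are in the supplementary materials.

**Assumption 1** (order $p$). The function $f$ has bounded sublevel sets, $f(x_0)-\inf f\le\Delta$, and $\nabla^qf$ is $L_q$-Lipschitz for $q=1,\dots,p$.

The case $p=2$ is the assumption of Wang et al. (2018).

### 3.1 LOWER BOUND FOR ALL MOMENTUM METHODS

**Theorem 1** (Lower bound). *There is an absolute constant $c>0$ with the following property. Fix $\Delta,M,L_1,L_2,L_3>0$. For every sufficiently small $\epsilon$, there is a function $f$ satisfying Assumption 1 with $p=3$ such that, for every momentum method, $\|\nabla f\|>\epsilon$ on all of $\mathcal X_k$ whenever*

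$$k\le c\,\Delta M^{1/4}L_3^{1/6}\epsilon^{-17/12}.$$

The exponent has a simple explanation. Until the gradient is small, a cubic step shifts the Hessian by a multiple of the identity of order at least $\sqrt{M\epsilon}$, and so makes little use of curvature below that level. Substituting $\sqrt{M\epsilon}$ for $L_1$ in the first-order complexity $\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}$ gives the bound above.

The first-order proof does not apply, though. The inverse of a tridiagonal Hessian is dense, so one cubic step touches every coordinate of a chain, and large coefficients can magnify those entries. We therefore separate the blocks by gates that open only near a prescribed ray. We then show that rational Krylov spaces with distant poles stay at a constant angle from that ray.

### 3.2 MATCHING UPPER BOUND

Capped momentum cannot reach the bound of Theorem 1.

**Proposition 1.** *On $f(x)=\epsilon^2x^2/\Delta$ with $x_0=y_0=\Delta/\epsilon$, CRm with any $\beta_k\in[0,\rho]$, $\rho<1$, needs at least $\frac14(1-\rho)\Delta\sqrt M\epsilon^{-3/2}-1$ iterations to reach an $\epsilon$-stationary point.*

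**Theorem 2** (Upper bound). *Let Assumption 1 hold with $p=3$. Let $M\ge2L_2$ and $\epsilon\le\min\{M^3/L_3^2,\ \Delta^{3/4}L_3^{1/4}\}$. Then Algorithm 1 produces an $\epsilon$-second-order stationary point $x_k$ with*

$$k\le C\,\Delta M^{1/4}L_3^{1/6}\epsilon^{-17/12},$$

*where $C$ is an absolute constant.*

A cubic step is an implicit gradient step up to an error that can be as large, in order, as the gradient. Undamped momentum could accumulate such errors. The key observation is that the leading error is the gradient of a cubic form, so it can be absorbed into an almost conserved energy. The remaining errors involve $f$ only along two lines per iteration, and the long steps test exactly those lines.

### 3.3 HIGHER-ORDER SMOOTHNESS

**Theorem 3** (Further smoothness). *Fix $p\ge3$, positive $a,\Delta,L_1,\dots,L_p$, and $M\ge L_2$. There is $c>0$ such that, for every sufficiently small $\epsilon$, some $f$ satisfying Assumption 1 of order $p$ has the following property. For every $\epsilon^{-a}$-bounded momentum method, neither $x_k$ nor $x_k+s_{k+1}$ is $\epsilon$-stationary when*

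$$k\le c\,\epsilon^{-17/12}/\log(1/\epsilon).$$

For small $\epsilon$, Algorithm 1 is $\epsilon^{-4}$-bounded until it first meets an $\epsilon$-stationary point (Appendix C). So for $M\ge2L_2$ and $a\ge4$, Theorem 3 is tight up to the logarithm.

## 4 CONCLUSION

With a fixed regularization parameter and a Lipschitz third derivative, momentum can lower the exponent of CR from $3/2$ to $17/12$ and no further. The lower bounds concern the methods of Definition 1. They show that reaching $\epsilon^{-4/3}$ requires something outside that class, such as other search directions or a regularization parameter that vanishes with $\epsilon$.

Two questions remain open. Algorithm 1 takes long steps along the cubic step as well as along $y_{k+1}-y_k$, and we do not know whether the latter direction suffices. We also do not know whether Theorem 3 holds without the logarithm or the bound on the coefficients.

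## References

- Birgin, E., Gardenghi, J., Martínez, J., Santos, S., and Toint, P. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2017). "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2021). Lower bounds for finding stationary points II: First-order methods. *Math. Program.* 185.
- Cartis, C., Gould, N., and Toint, P. (2017). Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180.
- Chayti, E. M., Doikov, N., and Jaggi, M. (2024). Improving stochastic cubic Newton with momentum. arXiv:2410.19644.
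- Demko, S., Moss, W., and Smith, P. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
- Doikov, N. (2026). Primal acceleration of Newton's method. arXiv:2608.21359.
- Gao, Y. and Ng, M. (2022). A momentum accelerated adaptive cubic regularization method for nonconvex optimization. arXiv:2210.05987.
- Jin, C., Netrapalli, P., and Jordan, M. (2018). Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*.
- Marumo, N. and Takeda, A. (2025). Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Math. Program.* 212.
- Nesterov, Y. (2008). Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.* 112.
- Nesterov, Y. and Polyak, B. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108.
- Su, W., Boyd, S., and Candès, E. (2016). A differential equation for modeling Nesterov's accelerated gradient method. *JMLR* 17.
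- Wang, Z., Zhou, Y., Liang, Y., and Lan, G. (2018). Cubic regularization with momentum for nonconvex optimization. arXiv:1810.03763.
- Zhang, H., et al. (2026). Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074.
- Zhou, D. (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

# Supplementary Materials

## A Technical Lemmas

The first two lemmas are known. The other two are proved in Appendix E.

**Lemma 1** (Nesterov and Polyak, 2006). *Let $s$ satisfy (1), and put $\lambda=M\|s\|/2$. Then*

$$(\nabla^2f(x)+\lambda I)s=-\nabla f(x),\qquad\nabla^2f(x)+\lambda I\succeq0. \tag{2}$$

*If $M\ge L_2$, then $\|\nabla f(x+s)\|\le M\|s\|^2$. If $M\ge2L_2$, then also $f(x)-f(x+s)\ge M\|s\|^3/6$.*

**Lemma 2** (Carmon et al., 2021, Lemmas 2 and 3). *For $R\ge1$, let*

$$\Upsilon_R(t)=120\int_1^t\frac{u^2(u-1)}{1+(u/R)^2}\,du.$$

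*Then $\Upsilon_R\ge0$, $\Upsilon_R(0)\le10$, and $|\Upsilon_R^{(q+1)}|\le\ell_qR^{3-q}$ for $q\ge1$, where $\ell_q$ depends only on $q$. With $o_0=1$, the function*

$$H(o)=\frac12\sum_{j=1}^J(o_j-o_{j-1})^2+\sum_{j=1}^{J-1}\Upsilon_R(o_j),\qquad o\in\mathbb R^J,$$

*satisfies $\|\nabla H(o)\|\ge1/4$ whenever $o_{J-1}=o_J=0$.*

**Lemma 3.** *Index the coordinates of $\mathbb R^{m+2}$ by $0,\dots,m+1$. Let $B$ be symmetric and tridiagonal with $0\preceq B\preceq\kappa I$. Let $\lambda_1,\dots,\lambda_t\ge\kappa$ with $10t\le m$, and define*

$$\mathcal R_t=\Big\{\chi(B)\prod_{i=1}^t(B+\lambda_iI)^{-1}e_0:\ \chi\text{ a polynomial},\ \deg\chi<2t\Big\},\qquad\mathcal R_0=\{0\}.$$

*Then every $w\in\mathcal R_t$ satisfies $|w_{m+1}|\le\|w\|/4$.*

**Lemma 4.** *Let $\nabla^3f$ be $L_3$-Lipschitz and $L_3r^3=\epsilon$. Let $u$ be a unit vector with $f(y\pm ru)\ge f(y)-\epsilon r$. Take $b\ge\max\{\epsilon,\|\nabla f(y)\|\}$, and put $\alpha=5b/r$ and $g(t)=f(y+tu)$. Then $g''(0)+\alpha\ge0$ and*

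$$|g''(t)-g''(0)|\le\frac{3|t|}r\,(g''(0)+\alpha)\qquad(|t|\le r).$$

*In particular, $g''\ge-\alpha$ on $[-r/3,r/3]$.*

## B Lower Bound: Proof of Theorem 1

**Construction.** Fix two smooth nondecreasing functions:

- $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- $\varphi\ge0$, with $\varphi'$ compactly supported and $\varphi'=12$ on $[-4,4]$.

Let $T\ge1$ and $J\ge2$ be integers, and put $m=10T$. In $\mathbb R^{m+2}$, consider the unit vector

$$\xi=\tfrac1{\sqrt3}(1,m^{-1/2},\dots,m^{-1/2},1).$$

Write $w^\perp=w-(\xi^\top w)\xi$, and define the gate

$$\Psi(w)=\psi(\xi^\top w-4)\,\psi(2-2\|w^\perp\|^2).$$

Each derivative of $\Psi$ is bounded independently of $m$, and $\xi^\top\nabla\Psi\ge0$. Choose an absolute constant $C_1\ge\sup\varphi'+\sup\varphi\cdot\sup\|\nabla\Psi\|$, and put $\Gamma=2(C_1+1)$. Let $B=I+A$, where $A$ is the symmetric tridiagonal matrix with

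$$w^\top Aw=\Gamma(m+1)\sum_{i=0}^m(z_i-z_{i+1})^2,\qquad z_i=w_i/\xi_i.$$

Then $A\xi=0$ and $\|A\|\le12\Gamma m(m+1)$. If $w\perp\xi$, then $\sum\xi_i^2z_i=0$, so

$$\|w\|^2=\sum\xi_i^2z_i^2\le(\max z_i-\min z_i)^2\le(m+1)\sum(z_i-z_{i+1})^2.$$

Hence $\|Bw\|\ge\Gamma\|w^\perp\|$ for every $w$.

On $J$ blocks $w=(w^1,\dots,w^J)$, with the convention $\Psi(w^0)=1$, define

$$F(w)=\sum_{j=1}^J\Big[\tfrac12(w^j)^\top Bw^j-\Psi(w^{j-1})\varphi(w^j_0)\Big].$$

This function is coercive, and $F(0)-\inf F\le C_0J$ with $C_0=\sup\varphi$.

The nonlinear terms with even $j$ act on disjoint blocks, as do those with odd $j$. For $q\ge2$, the norm of a direct sum of $q$-linear forms is at most the largest norm of a summand. There are therefore absolute constants $C_2,\ell$ such that

$$\|B\|,\ \|\nabla^2F\|\le\kappa:=C_2T^2,\qquad\|\nabla^3F\|,\ \|\nabla^4F\|\le\ell.$$

**Lemma 5.** *If $w^J=0$, then $\|\nabla F(w)\|>1$.*

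*Proof.* Suppose $\|\nabla F(w)\|\le1$. The $j$th block of the gradient is

$$\nabla_jF=Bw^j-\Psi(w^{j-1})\varphi'(w^j_0)e_0-\varphi(w^{j+1}_0)\nabla\Psi(w^j),$$

where the last term is absent for $j=J$. Thus $\|Bw^j\|\le C_1+1$, and so $\|(w^j)^\perp\|\le1/2$ for every $j$.

Let $j$ be the first index with $\tau:=\xi^\top w^j<5$. It exists because $w^J=0$. Then $\Psi(w^{j-1})=1$, and

$$\xi^\top\nabla_jF\le\tau-\varphi'(w^j_0)/\sqrt3.$$

If $\tau<-1$, the right side is below $-1$. Otherwise $|w^j_0|\le5/\sqrt3+1/2<4$, and the right side is below $5-12/\sqrt3<-1$. Both cases contradict $\|\nabla F(w)\|\le1$. ∎

**Lemma 6.** *Run a momentum method on $F$ from $0$, with parameter $\bar M\ge4\kappa^2$. For $k\le(J-1)T$, every $w\in\mathcal X_k$ has $w^J=0$.*

*Proof.* We prove the following claim by induction, for $1\le j\le J-1$ and $0\le t\le T$.

> At $k=(j-1)T+t$, every $w\in\mathcal X_k$ has $w^i=0$ for $i>j$ and $w^j\in\mathcal R_t$. Here $\mathcal R_t$ is formed from the values of $\lambda$ in the last $t$ cubic steps, and these values exceed $\kappa$.

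The claim holds for $(1,0)$, and the claim for $(j,T)$ implies the claim for $(j+1,0)$. Assume it for $(j,t)$ with $t<T$. Let $w=x_k$, and let $s$ be the cubic step at $w$.

*The new shift is large.* If $\lambda\le\kappa$, then (2) gives

$$\|\nabla F(w)\|\le2\kappa\|s\|\le4\kappa^2/\bar M\le1.$$

This contradicts Lemma 5, so $\lambda>\kappa$.

*The gate is closed.* A point $v$ in the support of $\Psi$ has $\tau=\xi^\top v\ge4$ and $\|v^\perp\|\le1$. Therefore

$$v_{m+1}\ge(1/\sqrt3-1/4)\tau>0.32\,\tau,\qquad\|v\|\le1.04\,\tau,$$

and so $v_{m+1}>\|v\|/4$. By Lemma 3, $\Psi$ vanishes near $w^j$. It also vanishes near $0$.

*The new vectors have the claimed form.* Near $w$, each block $i>j$ enters $F$ only through $\frac12(w^i)^\top Bw^i$. Hence $\nabla_iF(w)=0$, and $s^i=0$ by (2).

Block $j$ enters only through its quadratic term and its coordinate $0$. So there are scalars $c',c''$ with

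$$\nabla_jF(w)=Bw^j-c'e_0,\qquad s^j=-(B+\lambda I)^{-1}(Bw^j-c''e_0).$$

Put these vectors over the common denominator $\prod_{i\le t+1}(B+\lambda_iI)$, where $\lambda_{t+1}=\lambda$. Their numerators have degree below $2t+2$, so both lie in $\mathcal R_{t+1}$. Likewise $\mathcal R_t\subset\mathcal R_{t+1}$. This proves the claim for $(j,t+1)$. ∎

**Scaling.** Set $x_0=0$ and

$$f(x)=\epsilon rF(x/r),\qquad r=(\ell\epsilon/L_3)^{1/3}.$$

A momentum method on $f$ with parameter $M$ is a rescaled momentum method on $F$ with parameter $\bar M=Mr^2/\epsilon$. Choose

$$T=\big\lfloor(\bar M/(4C_2^2))^{1/4}\big\rfloor,\qquad J=\big\lfloor\Delta/(C_0\epsilon r)\big\rfloor.$$

Both tend to infinity as $\epsilon\to0$. Moreover, $\bar M\ge4\kappa^2$ and $f(0)-\inf f\le\Delta$.

The Lipschitz constants of $\nabla f$, $\nabla^2f$ and $\nabla^3f$ are at most

$$\epsilon\kappa/r\le\sqrt{M\epsilon}/2,\qquad\ell\epsilon/r^2=O(\epsilon^{1/3}),\qquad\ell\epsilon/r^3=L_3,$$

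respectively. So Assumption 1 holds for small $\epsilon$. By Lemmas 5 and 6, $\|\nabla f\|>\epsilon$ on $\mathcal X_k$ for all $k\le(J-1)T$. For small $\epsilon$,

$$(J-1)T\ge c_1\frac\Delta{\epsilon r}\Big(\frac{Mr^2}\epsilon\Big)^{1/4}=c\,\Delta M^{1/4}L_3^{1/6}\epsilon^{-17/12},$$

where $c_1,c>0$ are absolute constants. ∎

## C Upper Bound: Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** By monotonicity, $|f'(x_k)|\le2\epsilon$. Hence (2) gives $|s_{k+1}|\le2\sqrt{\epsilon/M}$. By induction,

$$|y_{k+1}-y_k|\le|s_{k+1}|+\rho|y_k-y_{k-1}|\le\frac{2\sqrt{\epsilon/M}}{1-\rho}.$$

So $x_k$ and $y_k$ lie within $2(k+1)\sqrt{\epsilon/M}/(1-\rho)$ of $x_0$. Every $\epsilon$-stationary point is at distance at least $\Delta/(2\epsilon)$ from $x_0$. ∎

**Epochs.** An *epoch* of Algorithm 1 consists of the iterations between two consecutive restarts. Within an epoch, denote the starting point by $x_0=y_0$, number the iterations $1,\dots,n$, and put $d_0=0$. Then

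$$d_j=d_{j-1}+s_j\quad(j\le n),\qquad x_j=y_j+d_j,\quad P_j\ge j\eta\quad(j<n).$$

By Lemma 1, the decrease $\delta$ of $f$ over the epoch satisfies

$$\delta\ge\frac{\eta\,n(n-1)}2+\frac M6\sum_{j=1}^n\|s_j\|^3. \tag{3}$$

In particular, every epoch is finite.

Let $\gamma\in(0,1/30]$ be a small absolute constant, fixed in Lemma 8. Call an epoch *slow* if $\delta<\gamma\epsilon r$, and *fast* otherwise. A slow epoch accepts no long step. Therefore Lemma 4 applies at each $y_j$, $1\le j\le n$, along both $d_j$ and $s_j$. Also, a slow epoch ends with $P_n<P_{n-1}+\eta$ and a restart at $y_n$.

**Lemma 7.** *If a slow epoch has $\|\nabla f(y_0)\|\le\epsilon$, then $y_0$ is $\epsilon$-second-order stationary.*

*Proof.* Otherwise (2) gives $M\|s_1\|/2>\sqrt{M\epsilon}$, that is, $M\|s_1\|^2>4\epsilon$. For $u=s_1/\|s_1\|$, (2) also gives

$$u^\top\nabla^2f(y_0)u\le-M\|s_1\|/2+\epsilon/\|s_1\|\le-M\|s_1\|/4.$$

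By (3), $4\epsilon\|s_1\|\le M\|s_1\|^3<6\gamma\epsilon r$, so $\|s_1\|<r/20$. Lemma 4 at $y_1$, with $b=M\|s_1\|^2$, now yields

$$u^\top\nabla^2f(y_0)u\ge-5M\|s_1\|^2/r>-M\|s_1\|/4,$$

a contradiction. ∎

**The potential.** For each $y$, define

$$\Phi_y(s)=\tfrac16\big(M\|s\|^3-\nabla^3f(y)[s,s,s]\big),\qquad V(y)=\Phi_y^*(-\nabla f(y)),$$

where $*$ denotes the convex conjugate. The function $\Phi_y$ is convex, because $\nabla^2\Phi_y(s)\succeq(M/2-L_2)\|s\|I\succeq0$. It also satisfies $M\|s\|^3/12\le\Phi_y(s)\le M\|s\|^3/4$. Taking conjugates gives

$$\tfrac34E(y)\le V(y)\le\tfrac43E(y),\qquad E(y):=\|\nabla f(y)\|^{3/2}/\sqrt M. \tag{4}$$

**Lemma 8.** *Let $\gamma$ be sufficiently small. Suppose a slow epoch has $\|\nabla f(y_0)\|>\epsilon$ and $E(y_0)\le6\gamma\epsilon r$. Then*

$$n^2E(y_0)\le14\gamma\epsilon r\qquad\text{and}\qquad V(y_n)\le\tfrac78V(y_0).$$

*Proof.* Constants hidden in $O(\cdot)$ are absolute and independent of $\gamma$. Write $g_j=\nabla f(y_j)$ and $\sigma=\sqrt{\|g_0\|/M}$. Then $E(y_0)=M\sigma^3=2\eta$ and $\epsilon<M\sigma^2$.

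Since $n^2\le2n(n-1)+1$, (3) gives the first assertion. Dividing it by $M\sigma^2>\epsilon$ gives

$$n^2\sigma\le14\gamma r. \tag{5}$$

We prove by induction on $k\le n$ that $\|s_k\|\le3\sigma$, and obtain an energy bound along the way. Assume $\|s_j\|\le3\sigma$ for $j<k$, and put

$$\tau=\max\{3\sigma,\|s_k\|\},\qquad h=\sum_{j\le k}(\|d_j\|+\|s_j\|),\qquad\alpha=\frac{5M\tau^2}r,\qquad\omega=\gamma M\tau^3.$$

*Step 1: the epoch stays in a small ball.* If $\|s_k\|>3\sigma$, then $\epsilon\|s_k\|\le M\|s_k\|^3\le6\gamma\epsilon r$ by (3). Together with (5), this shows that $\tau=O(\gamma r)$.

We have $\|d_j\|\le3j\sigma$ for $j<k$, and $\|d_k\|\le3k\sigma+\tau$. By (5), $h=O(\gamma r)$ and $\|d_j\|^2=O(\gamma r\tau)$. Using also $L_3=\epsilon/r^3\le M\tau^2/r^3$, we obtain

$$\alpha\|d_j\|^2=O(\omega),\qquad\alpha\sum_{j\le k}\|s_j\|^2=O(\omega),\qquad L_3h\tau^2(h+\tau)=O(\omega). \tag{6}$$

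We take $\gamma$ small enough that $h\le r/3$. By Lemma 1, we may use $b=M\tau^2$ in Lemma 4 at $y_1,\dots,y_k$.

*Step 2: the kinetic energy.* Write $\Phi=\Phi_{y_0}$. Put $\pi_0=-g_0$ and $\pi_j=\nabla\Phi(s_j)$ for $j\ge1$. Define

$$W_j=\Phi^*(\pi_j)\ge0,\qquad\zeta_j=g_j+\pi_j.$$

Then $W_0=V(y_0)$ and $\zeta_0=0$. For $j\ge1$, convexity and homogeneity of $\Phi$ give

$$W_j=s_j^\top\pi_j-\Phi(s_j)=2\Phi(s_j)\ge M\|s_j\|^3/6,\qquad s_j^\top\pi_j=\tfrac32W_j.$$

By (2) and Taylor's formula,

$$\zeta_j=\int_0^1(1-t)\big(\nabla^3f(x_{j-1}+ts_j)-\nabla^3f(y_0)\big)[s_j,s_j]\,dt.$$

Each point $x_{j-1}+ts_j$ is within $h$ of $y_0$, so $\|\zeta_j\|\le L_3h\tau^2/2$.

Let $D(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$. Then

$$\begin{aligned}W_j-W_{j-1}&\overset{\text{(i)}}\le s_j^\top(\pi_j-\pi_{j-1})=-s_j^\top(g_j-g_{j-1})+s_j^\top(\zeta_j-\zeta_{j-1})\\&\overset{\text{(ii)}}=D(x_{j-1},y_{j-1})-D(y_j,y_{j-1})-D(x_{j-1},y_j)+s_j^\top(\zeta_j-\zeta_{j-1}),\end{aligned} \tag{7}$$

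where (i) uses $W_{j-1}\ge s_j^\top\pi_{j-1}-\Phi(s_j)$, and (ii) follows by expanding $D$ and using $s_j=y_j-x_{j-1}$.

*Step 3: the energy is almost nonincreasing.* Lemma 4 along $s_j$ gives

$$D(x_{j-1},y_j)\ge-\alpha\|s_j\|^2/2. \tag{8}$$

Put $Q_j=\frac12d_j^\top\nabla^2f(y_j)d_j$ and $\bar Q_j=Q_j+\alpha\|d_j\|^2/2$. Lemma 4 along $d_j$ shows that $\bar Q_j\ge0$.

Each of $D(y_j,y_{j-1})$ and $D(y_j\pm d_j,y_j)$ is a weighted average of $\frac12d_j^\top\nabla^2f\,d_j$ over points of the segment $[y_j-d_j,y_j+d_j]$. The same lemma therefore gives

$$|D(y_j,y_{j-1})-Q_j|,\ \ |D(y_j\pm d_j,y_j)-Q_j|\ \le\ 3\|d_j\|\bar Q_j/r. \tag{9}$$

Let $\bar Q=\max_{j\le k}\bar Q_j$, and fix $i\le k$. Sum (7) over $j\le i$, recalling that $x_{j-1}=y_{j-1}+d_{j-1}$. By (6), (8) and (9),

$$W_i+Q_i\le W_0+O(\omega)+6h\bar Q/r.$$

By (4), $W_0\le M\tau^3$. Maximizing over $i$ and using (6), we get $\bar Q\le O(M\tau^3)+O(\gamma)\bar Q$. For small $\gamma$, this gives $\bar Q=O(M\tau^3)$. Consequently

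$$W_k+Q_k\le W_0+O(\omega),\qquad Q_k\ge-O(\omega). \tag{10}$$

If $\|s_k\|>3\sigma$, then $\tau=\|s_k\|$, and (4) and (10) imply

$$M\tau^3/6\le\big(\tfrac4{81}+O(\gamma)\big)M\tau^3.$$

This is impossible for small $\gamma$, which completes the induction. From now on $k=n$, so $\tau=3\sigma$ and $\omega=O(\gamma W_0)$.

*Step 4: the restart.* Since $P_{n-1}=f(y_{n-1})-f(x_{n-1})$,

$$\begin{aligned}P_n-P_{n-1}&=\big[f(x_{n-1})-f(y_n)\big]-\big[D(y_n+d_n,y_n)+D(y_n-d_n,y_n)\big]\\&\overset{\text{(i)}}\ge\tfrac32W_n-2Q_n-O(\omega)\overset{\text{(ii)}}\ge\tfrac72W_n-2W_0-O(\omega).\end{aligned}$$

Here (i) follows from the identity $f(x_{n-1})-f(y_n)=D(x_{n-1},y_n)+s_n^\top(\pi_n-\zeta_n)$ together with (6), (8) and (9), and (ii) follows from (10).

The restart rule and (4) give $P_n-P_{n-1}<\eta\le\frac23W_0$. Hence

$$W_n\le\tfrac{16}{21}W_0+O(\omega).$$

Finally, let $s$ attain the maximum that defines $V(y_n)$. Since $V(y_n)\ge0$, we have $M\|s\|^3/12\le\|g_n\|\|s\|\le M\tau^2\|s\|$, and so $\|s\|\le4\tau$. By (6),

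$$V(y_n)\le\pi_n^\top s-\Phi(s)+\|\zeta_n\|\|s\|+L_3h\|s\|^3/6\le W_n+O(\omega).$$

Thus $V(y_n)\le(\frac{16}{21}+O(\gamma))V(y_0)\le\frac78V(y_0)$ for small $\gamma$. ∎

**Proof of Theorem 2.** Fix $\gamma$ as in Lemma 8, and put $K=(Mr^2/\epsilon)^{1/4}$. The conditions on $\epsilon$ say that $K\ge1$ and $\epsilon r\le\Delta$.

Consider the epochs that precede the first $\epsilon$-second-order stationary restart point. Since $\eta\ge\epsilon^{3/2}/(2\sqrt M)=\epsilon r/(2K^2)$, (3) gives

$$n\le1+2K\sqrt{\delta/(\epsilon r)}. \tag{11}$$

There are at most $\Delta/(\gamma\epsilon r)$ fast epochs. By (11), each has length $O(K\delta/(\epsilon r))$. Their total length is therefore $O(K\Delta/(\epsilon r))$.

The slow epochs form at most $1+\Delta/(\gamma\epsilon r)$ maximal runs. The first epoch of a run has length $O(K)$ by (11). Each later one starts at the endpoint $y_n$ of a slow epoch, where

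$$E(y_n)\le M\|s_n\|^3\le6\gamma\epsilon r$$

by Lemma 1 and (3). Its initial gradient norm exceeds $\epsilon$ by Lemma 7. Hence Lemma 8 applies to it.

Along these later epochs, the starting value of $V$ falls by a factor of at least $8/7$ each time, and stays above $\frac34\epsilon r/K^2$ by (4). Each has length $O(\sqrt{\epsilon r/V})$. Summing the geometric series shows that the run is finite and has total length $O(K)$.

The total number of iterations is therefore

$$O\big(K\Delta/(\epsilon r)\big)=O\big(\Delta M^{1/4}L_3^{1/6}\epsilon^{-17/12}\big).\qquad∎$$

**Size of the coefficients.** Fix the problem constants. As long as $\|\nabla f(y_j)\|>\epsilon$, Lemma 1 gives $\|s_j\|\ge\sqrt{\epsilon/M}$ and

$$M\|s_j\|^3/6\le f(y_{j-1})-f(y_j)\le M\|s_j\|^2\|d_j\|+L_1\|d_j\|^2/2.$$

Thus $\|d_j\|=\Omega(\epsilon^{3/4})$. Each $d_j$ is a sum of at most $k$ cubic steps, so the coefficients of $x_k-x_0$ have absolute sum $O(k^2r\epsilon^{-3/4})$. For $k=O(\epsilon^{-17/12})$, this is $O(\epsilon^{-13/4})$, which is at most $\epsilon^{-4}$ for small $\epsilon$.

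## D Higher-Order Smoothness: Proof of Theorem 3

**Construction.** We subdivide each link of the chain $H$ of Lemma 2 into $m$ links. For $w\in\mathbb R^{Jm}$, put $z_0=1$, $z_i=w_i$ if $m$ divides $i$, and $z_i=\sqrt m\,w_i$ otherwise. Define

$$F(w)=\frac m2\sum_{i=1}^{Jm}(z_i-z_{i-1})^2+\sum_{j=1}^{J-1}\Upsilon_R(w_{jm}).$$

This function is coercive and nonnegative, and $F(0)\le m/2+10J$. The Hessian of its quadratic part is tridiagonal, with norm at most $4m^2$. Its diagonal entries lie in $[0,2m^2]$, and its other entries lie in $[-m^2,0]$.

Let $o_j=w_{jm}$. Given $v\in\mathbb R^J$ and $v_0=0$, let $\hat v$ be the direction in $w$ that changes $z$ by the piecewise linear interpolant of $v$. Then

$$\nabla F(w)^\top\hat v=\nabla H(o)^\top v,\qquad\|\hat v\|^2\le3\|v\|^2.$$

So $\|\nabla F(w)\|\ge\|\nabla H(o)\|/\sqrt3$.

If $|o_{J-1}|,|o_J|\le1/100$, setting these two coordinates to zero changes $\nabla H$ by at most $4\sqrt2/100+|\Upsilon_R'(o_{J-1})|<1/8$. By Lemma 2,

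$$|w_{(J-1)m}|,\ |w_{Jm}|\le1/100\quad\Longrightarrow\quad\|\nabla F(w)\|>1/16. \tag{12}$$

**Scaling.** Choose $C_*$ with $16\ell_q/C_*\le L_q/2$ for all $q\le p$. Set $x_0=0$ and

$$f(x)=16\epsilon rF(x/r),\qquad r=(C_*\epsilon)^{1/3},\qquad R=1/r,\qquad J=\lfloor\Delta/(320\epsilon r)\rfloor.$$

Cubic steps on $f$ correspond to cubic steps on $F$ with parameters $\bar M_k\ge\bar M:=Mr^2/(16\epsilon)$. Let $m$ be the largest integer such that $\kappa:=4m^2+40$ satisfies $64\kappa^2\le\bar M$. Then $m=\Theta(\epsilon^{-1/12})$ and $J=\Theta(\epsilon^{-4/3})$.

For $2\le q\le p$, the Lipschitz constant of $\nabla^qf$ is at most

$$16\epsilon r^{-q}\ell_qR^{3-q}=16\ell_q/C_*\le L_q/2.$$

For $q=1$, there is an additional term $64\epsilon m^2/r=O(\sqrt\epsilon)$. The initial gap is at most $\Delta/2+8\epsilon rm$. So Assumption 1 holds for small $\epsilon$. Since $M\ge L_2$, the Hessian of $F$ is $\bar M$-Lipschitz.

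**Propagation.** We use the exponential decay of inverses of band matrices (Demko et al., 1984), in the form of a weighted norm. Let

$$\|w\|_*^2=\sum_i4^iw_i^2,$$

and call $w$ *early* if $\|w\|_*\le2^{(J-1)m}/200$. The two coordinates in (12) are at most $1/200$ in absolute value at an early point. Hence $f$ is not $\epsilon$-stationary at $rw$ when $w$ is early.

Let $s$ be a cubic step on $F$ at an early point $w$. We claim that $\lambda>\kappa$. Otherwise $\|s\|\le2\kappa/\bar M<1/200$, so (12) applies to $w+s$. But Lemma 1 gives

$$\|\nabla F(w+s)\|\le\bar M_k\|s\|^2=4\lambda^2/\bar M_k\le1/16,$$

a contradiction.

Direct differentiation gives

$$\Upsilon_R''(t)=120\,\frac{3t^2-2t+t^4/R^2}{(1+t^2/R^2)^2}\ge-40.$$

The diagonal entries of $\nabla^2F(w)+\lambda I$ are therefore at least $4m^2$. Its off-diagonal part has norm at most $(2+\frac12)m^2$ with respect to $\|\cdot\|_*$. By (2), and since $|\Upsilon_R'(t)|\le\ell_1R^2|t|$,

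$$\|s\|_*\le\|\nabla F(w)\|_*\le Z(1+\|w\|_*),\qquad Z:=5m^2+\ell_1R^2=O(\epsilon^{-2/3}).$$

Put $\Lambda=\epsilon^{-a}$ and $\nu_k=1+\max_{j\le k}\|x_j/r\|_*$, so that $\nu_0=1$. Note that $\nabla f(x)/r=(16\epsilon/r)\nabla F(x/r)$, and that $16\epsilon/r\le1$ for small $\epsilon$. If $x_0/r,\dots,x_k/r$ are early, then $\Lambda$-boundedness gives

$$\nu_{k+1}\le2\Lambda Z\nu_k,\qquad\|(x_k+s_{k+1})/r\|_*\le2Z\nu_k.$$

By induction, $x_k/r$ and $(x_k+s_{k+1})/r$ are early whenever

$$(2\Lambda Z)^{k+1}\le2^{(J-1)m}/200.$$

Since $Jm=\Theta(\epsilon^{-17/12})$ and $\log(2\Lambda Z)=O(\log(1/\epsilon))$, the theorem follows. ∎

## E Proof of Technical Lemmas

### E.1 Proof of Lemma 3

The case $t=0$ is trivial, so let $t\ge1$. Put $U=I-B/\kappa$, whose spectrum lies in $[0,1]$, and put $\theta_i=\kappa/(\kappa+\lambda_i)\le1/2$. Then

$$B+\lambda_iI=(\kappa+\lambda_i)(I-\theta_iU).$$

After rescaling $\chi$, we can write $w=\chi(B)G(U)e_0$, where

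$$G(u)=\prod_{i=1}^t(1-\theta_iu)^{-1}=\sum_{n\ge0}c_nu^n,\qquad c_n\ge0.$$

Let $\tilde G$ be the sum of the terms with $n<8t$. For $u\in[0,1]$, we have $G(u)\ge1$ and

$$0\le G(u)-\tilde G(u)\le(2/3)^{8t}G(3/2)\le(2/3)^{8t}4^t\le1/4.$$

Hence $\tilde w=\chi(B)\tilde G(U)e_0$ satisfies

$$\|w-\tilde w\|=\|(I-\tilde G(U)G(U)^{-1})w\|\le\|w\|/4.$$

The vector $\tilde w$ is obtained by applying to $e_0$ a polynomial in $B$ of degree below $10t\le m$. Since $B$ is tridiagonal, $\tilde w_{m+1}=0$. Therefore $|w_{m+1}|\le\|w\|/4$. ∎

### E.2 Proof of Lemma 4

Taylor's formula and $L_3r^4=\epsilon r$ give

$$-\epsilon r\le g(\pm r)-g(0)\le br+\frac{r^2}2g''(0)\pm\frac{r^3}6g'''(0)+\frac{\epsilon r}{24}.$$

Using both signs and $\epsilon\le b$, we obtain

$$\frac r3|g'''(0)|\le g''(0)+\frac{49b}{12r}.$$

In particular, $g''(0)+\alpha\ge0$. For $|t|\le r$,

$$|g''(t)-g''(0)|\le|t||g'''(0)|+\frac{L_3t^2}2\le\frac{|t|}r\Big(3g''(0)+\frac{49b}{4r}+\frac b{2r}\Big)\le\frac{3|t|}r\big(g''(0)+\alpha\big).$$

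For $|t|\le r/3$, this gives $g''(t)\ge g''(0)-(g''(0)+\alpha)=-\alpha$. ∎
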